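# THE LIMITS OF VALID INEQUALITIES FOR DETERMINISTIC NETWORK INTERDICTION

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wood formulated maximum flow interdiction as a 0-1 program and proposed to tighten its LP relaxation with Chvátal inequalities, knapsack inequalities and a cutset-based reformulation. This paper determines the worst-case value of such tightening up to constant factors. On any directed network with $m$ arcs and one resource, $k$ rounds of Chvátal cuts reduce the integrality gap to at most $1+m/k$. Conversely, there are networks with unit resource requirements on which the gap is $\Omega(m/(q^2k))$ after $k$ rounds of all cuts derivable from $q$ aggregated rows. The case $q=2$ includes all split and knapsack cuts. On these networks, certifying the optimum within a factor $g\ge 3$ by branching on variables, with cuts of rank at most $cm/(q^2g)$, takes $g^{\Omega(m/g)}$ leaves. Here $c>0$ is a small constant and $g\le cm$. Branching alone attains this bound up to the constant in the exponent. The lower bounds need no complexity assumption and persist when the reformulation is applied to every cutset.

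**Keywords:** Network interdiction, integer programming, valid inequality, integrality gap, Chvátal rank, branch-and-cut

## 1. INTRODUCTION

An interdictor who has found a good plan of attack still needs to know that no plan is much better. The standard source of such guarantees is the integer program that Wood [1] introduced for the following problem.

PROBLEM 1. A directed network has a source $s$, a sink $t$ and $m$ arcs. Arc $a$ has capacity $u_a$ and can be destroyed with $r_a$ units of resource. Spend at most $R$ units so that the maximum $s$-$t$ flow on the surviving arcs is as small as possible.

Wood expected large instances to need a tighter LP relaxation and offered three devices. His Type I inequalities come from Chvátal's rounding procedure [2] followed by a coefficient reduction. His Type II inequalities are knapsack cuts. His reformulation adds exact information about individual cutsets. We ask how much can be gained by pursuing this approach with all cuts of these kinds, applied repeatedly and combined with branching.

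The closest earlier work is that of Altner, Ergun and Uhan [3]. They show that the integrality gap is unbounded, indeed nearly linear in the number of nodes, even after two families of path inequalities are added. That result concerns those two families only, and Afshari Rad and Kakhki [4] later found inequalities that reduce the gap on known bad instances. Chestnut and Zenklusen [5] show that Problem 1 is about as hard to approximate as the densest subgraph problem with a size constraint, but this evidence is conditional. Faenza *et al.* [6] show that any fixed number of Chvátal rounds leaves an unbounded gap for the minimum knapsack problem, which is Problem 1 on two nodes. Such instances need unequal resource requirements, and one round of knapsack cuts solves them.

General results on rank do not settle the question either. For packing and covering programs, Bodur *et al.* [7] prove that the number of rounds of multi-row cuts needed is at least logarithmic in the gap. Linear lower bounds on rank are known for other polytopes [8–11], and those of Fleming *et al.* [10] and Dash and Dubey [11] allow very general cuts. These last two proofs work with half-integral points. In Wood's model, a half-integral point can exhibit a gap of at most 2 (see Lemma 1).

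We prove that the worst-case gap after $k\le m$ rounds is $\Theta(m/k)$. The answer is the same for Chvátal cuts, for split cuts, and for all cuts derivable from any fixed number of aggregated rows. We also show that a guarantee within a factor $g$ costs either order $m/g$ rounds or $g^{\Theta(m/g)}$ branches. The lower bounds assume that branching is on single variables, and they measure cuts by rank, with no limit on their number. They are asymptotic, and no attempt is made to obtain good constants.

The lower-bound proof follows the inductive scheme of [8,9], in which a fractional point survives a round of cuts because related points survived the previous round. Sparse random graphs are a familiar source of gaps for dense subgraph problems [12], and our network adapts the one in Wood's NP-completeness proof. The main new step is Lemma 7, which makes the induction work for points with very small coordinates.

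Section 2 gives definitions and Section 3 proves the upper bounds. Section 4 constructs the difficult networks and Section 5 proves the lower bounds. Section 6 treats the cutset-based reformulation and other variants of the model.

## 2. DEFINITIONS AND NOTATION

Let $G=(N,A)$ be a directed network with $m=|A|$. Parallel arcs are allowed. A *cutset* is a partition $(N_s,N_t)$ of $N$ with $s\in N_s$ and $t\in N_t$, and its *forward* arcs lead from $N_s$ to $N_t$. The word *cut* is reserved for cutting planes. Wood [1] proves that Problem 1 is solved by the following model.

MODEL 1D

$$
\begin{aligned}
z^*=\min\ & u\beta=\sum_{a\in A}u_a\beta_a\\
\text{s.t. }\ & \alpha_i-\alpha_j+\beta_a+\gamma_a\ge 0\qquad \forall a=(i,j)\in A,\\
& \sum_{a\in A} r_a\gamma_a\le R,\qquad \alpha_s=0,\qquad \alpha_t=1,\\
& \text{all variables in }\{0,1\}.
\end{aligned}
$$

Here $\alpha$ describes a cutset, $\gamma$ marks the destroyed arcs, and $\beta$ marks the surviving forward arcs. Model 1DC is the case in which every $r_a=1$. Let $P$ be the LP relaxation, with all variables in $[0,1]$. When $z^*>0$, the *gap* of a relaxation is $z^*$ divided by the minimum of $u\beta$ over that relaxation.

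Let $K$ be a compact convex subset of the unit cube. Choose any $q$ linear inequalities valid for $K$. An inequality that holds at every 0-1 point satisfying those $q$ inequalities is a *$q$-row cut* for $K$. Let $\mathcal A_q(K)$ be the set of points of $K$ that satisfy all $q$-row cuts. This is the 0-1 form of the aggregation closure of [7]. Its $k$-fold iterate is $\mathcal A_q^k$, and $\mathcal A_q^0(K)=K$. The operator is monotone in $K$.

A *Chvátal cut* replaces a valid inequality $wp\ge b$, with $w$ integer, by $wp\ge\lceil b\rceil$. Chvátal cuts and lifted knapsack cuts are 1-row cuts. So are Wood's Type I and Type II inequalities, since each follows from a single aggregated row and the 0-1 restrictions.

For a polytope $K$, a cut obtained from a valid disjunction with $q$ terms is a $q$-row cut. To see this, suppose that $wp\le b$ holds on $K\cap\{Dp\le d\}$. LP duality gives $\mu\ge0$ such that $wp-\mu(Dp-d)\le b$ holds on $K$. Take one such inequality for each term. A 0-1 point satisfying all of them lies in some term and hence satisfies $wp\le b$. In particular, split cuts [13], which include Gomory mixed-integer and lift-and-project cuts, are 2-row cuts.

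A *$(q,k)$-certificate for $z^*>U$* is a binary tree with two properties:

- Each internal node branches by fixing one variable of the model to 0 or 1.
- If $F$ is the face of the cube defined by the fixings at a leaf, then
$$
\mathcal A_q^k\bigl(P\cap F\cap\{u\beta\le U\}\bigr)=\emptyset .
$$

By monotonicity, this covers every branch-and-cut tree that branches on variables and uses $q$-row cuts whose derivations have depth at most $k$. The cuts may be generated anywhere in the tree, and they may use the capacities and the objective bound.

## 3. UPPER BOUNDS

We first show what cuts and branching achieve on every instance.

LEMMA 1. *Let $(\alpha,\beta,\gamma)\in P$ and $Z=\{a:\beta_a=0\}$. Then Model 1D has an integer solution whose $\beta$-variables vanish on $Z$.*

PROOF. Choose $\theta$ uniformly from $(0,1)$ and put $N_s=\{i:\alpha_i<\theta\}$. An arc $a=(i,j)\in Z$ is forward with probability $\max\{\alpha_j-\alpha_i,0\}\le\gamma_a$. Hence, for some $\theta$, the forward arcs in $Z$ require at most $R$ units of resource. Destroy them, and set the $\beta$-variables to 1 outside $Z$ and to 0 on $Z$. ■

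The next lemma uses an induction on coefficients, in the spirit of the rank bounds of [14].

LEMMA 2. *Let $w$ be a nonnegative integer vector and $k$ a positive integer. If $w\beta\ge k$ holds for every integer solution of Model 1D, then it holds after $k$ rounds of Chvátal cuts.*

PROOF. We use induction on $k$. Let $K$ be the relaxation after $k-1$ rounds. Since $K$ is compact, it suffices to show that $w\beta>k-1$ at each point of $K$. For $k=1$, this follows from Lemma 1.

Let $k\ge2$ and consider a point of $K$. By induction $w\beta\ge k-1\ge1$, so some arc $a$ has $w_a\ge1$ and $\beta_a>0$. The inequality $w\beta-\beta_a\ge k-1$ has nonnegative integer coefficients and holds for all integer solutions. By induction it holds on $K$. Thus $w\beta\ge k-1+\beta_a>k-1$. ■

THEOREM 1. *Consider any instance of Model 1D with $z^*>0$, and let $k\ge1$ be an integer.*

(a) *After $k$ rounds of Chvátal cuts, the gap is at most $1+m/k$.*

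(b) *If $k\le m$, there is a branch-and-bound tree with no cuts and at most $(3m/k)^k$ leaves, each of which is infeasible or has LP value at least $z^*/(1+m/k)$.*

PROOF. Put $w_a=\lfloor (m+k)u_a/z^*\rfloor$. Every integer solution satisfies
$$
w\beta\ge (m+k)\,u\beta/z^*-m\ge k .
$$
On the other hand, any $\beta\ge0$ with $w\beta\ge k$ has $u\beta\ge kz^*/(m+k)$. Part (a) now follows from Lemma 2.

For (b), branch in a fixed order on the variables $\beta_a$ with $w_a\ge1$. Stop when those fixed to 1 have total $w$-weight at least $k$, or when all have been fixed. A leaf of weight at least $k$ has the required bound. A leaf of smaller weight is infeasible, since otherwise Lemma 1 would give an integer solution with $w\beta<k$. Each leaf is determined by its set of at most $k$ variables fixed to 1. The number of leaves is therefore at most $\sum_{j\le k}\binom mj\le(3m/k)^k$. ■

## 4. A DIFFICULT NETWORK

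A large initial gap is easy to produce. Join $s$ to a node $v$ by $R+1$ arcs of capacity $M$, join $v$ to $t$ by $M+R$ arcs of capacity 1, and let all $r_a=1$. Then $z^*=M$, while $\alpha_v=R/(R+1)$ gives an LP solution of value $(M+R)/(R+1)$. However, one split on $\alpha_v$ closes this gap. We therefore spread the role of $v$ over a large graph.

For a graph $H=(V,E)$ and $S\subseteq V$, let $E(S)$ be the set of edges with both ends in $S$, and let $d_S(v)$ be the number of neighbors of $v$ in $S$. From now on,
$$
\epsilon=10^{-6},\qquad n\text{ is even},\qquad n\ge10^{10}.
$$
The following fact is standard. We prove it in order to fix the constants.

LEMMA 3. *There is a simple graph $H=(V,E)$ with $n$ vertices, maximum degree at most 41 and $|E|\ge20n$, such that*
$$
|E(S)|\le2|S|\quad\text{whenever }|S|\le\epsilon n. \tag{1}
$$

PROOF. Take 41 independent uniform perfect matchings between two sets of $n/2$ vertices, and keep one copy of each repeated edge. Two matchings share one edge in expectation, so at most $\binom{41}2$ copies are discarded in expectation. By Markov's inequality, $|E|\ge20n$ with probability greater than $1/2$.

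Fix $S$ with $|S|=\nu\le\epsilon n$. There are at most $41\nu$ pairs consisting of a matching and a vertex of $S$ on the first side. If (1) fails for $S$, then in $2\nu$ of these pairs the vertex is matched into $S$. When the partners are exposed one at a time, each lies in $S$ with conditional probability at most $\nu/(n/2-\nu)\le4\nu/n$. Thus (1) fails with probability at most
$$
\sum_{1\le\nu\le\epsilon n}\Bigl(\frac{3n}{\nu}\Bigr)^{\nu}62^{2\nu}\Bigl(\frac{4\nu}{n}\Bigr)^{2\nu}\le\sum_{\nu\ge1}5^{-\nu}=\frac14 .
$$
Some outcome therefore has all the required properties. ■

Fix such a graph $H$. The network $G_n$ has nodes $s$ and $t$, a node $i_e$ for each $e\in E$, and a node $j_v$ for each $v\in V$. Its arcs are *heavy*, with capacity $n$, or *light*, with capacity 1:

- For each edge $e$, there is a heavy arc $(s,i_e)$.
- For each edge $e$ and each end $v$ of $e$, there is a heavy arc $(i_e,j_v)$.
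- For each vertex $v$, there are two heavy arcs and twenty light arcs from $j_v$ to $t$.

Every arc has $r_a=1$, and $R=|E|-1$. The number of arcs is $m=3|E|+22n$, so $82n\le m\le84n$.

LEMMA 4. *For $G_n$ we have $z^*>\epsilon n$.*

PROOF. Consider a cutset and let $S=\{v:j_v\in N_s\}$. If an edge $e$ has an end $v\notin S$, then the path $s,i_e,j_v$ contains a forward arc. Hence there are at least $|E|-|E(S)|+2|S|$ heavy forward arcs. There are also $20|S|$ light forward arcs.

If $|S|\le\epsilon n$, then (1) gives at least $|E|>R$ heavy forward arcs, and one of them survives. Otherwise, since $|E(S)|\le 21|S|$, there are at least $|E|+|S|$ forward arcs, and more than $\epsilon n$ of them survive. ■

The vertices and edges of $H$ will be called *elements*. To a vector $\xi=(x,y)\in[0,1]^V\times[0,1]^E$ we associate the point $\phi(\xi)$ of the model given by

- $\alpha_s=0$, $\ \alpha_t=1$, $\ \alpha_{i_e}=1-y_e$ and $\alpha_{j_v}=1-x_v$;
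- $\gamma_a=1-y_e$ on the arc $a=(s,i_e)$;
- $\gamma_a=x_v$ on the heavy arcs from $j_v$ to $t$, and $\beta_a=x_v$ on the light ones;
- all other variables equal to 0.

Write $x(V)=\sum_v x_v$ and $y(E)=\sum_e y_e$. Substitution shows that $\phi(\xi)\in P$ provided that
$$
y_e\le x_v\ \text{ for each end $v$ of each edge $e$},\qquad y(E)-2x(V)\ge1. \tag{2}
$$
The objective value of $\phi(\xi)$ is $20x(V)$. We will also use the following property.

> (∗) Each coordinate of $\phi(\xi)$ is a constant 0 or 1, or equals $\xi_c$ or $1-\xi_c$ for a single element $c$.

## 5. LIMITS ON STRONGER FORMULATIONS

Fix an integer $L$ with $800\le L\le n$. The vector with all $x_v=9/L$ and all $y_e=1/L$ satisfies (2) and has objective value $180n/L$. We place it in a family of similar vectors that cuts and branching can destroy only slowly.

### 5.1. Regular Points

The only *end* of a vertex is the vertex itself. An element *touches* a set of vertices if it has an end in that set. An element is *fractional* in $\xi$ if its value is neither 0 nor 1.

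Call $X\subseteq V$ *small* if $|X|\le\epsilon n/3$. Let $\operatorname{cl}(X)$ be the smallest set $B\supseteq X$ such that $d_B(v)\le3$ for all $v\notin B$. It is obtained from $X$ by repeatedly adding a vertex with at least four neighbors in the current set, and it is monotone in $X$. Closures of this kind are a standard device in lower bounds on expanders.

LEMMA 5. *If $X$ is small, then $|\operatorname{cl}(X)|\le2|X|$.*

PROOF. Otherwise, after $|X|+1$ additions we have $2|X|+1\le\epsilon n$ vertices spanning at least $4|X|+4$ edges. This contradicts (1). ■

Let $X$ be small and $B=\operatorname{cl}(X)$. The vector $\xi=(x,y)$ is *$X$-regular* if the following hold:

(a) $y_e\le x_v$ for each end $v$ of each edge $e$.

(b) Every element touching $B$ has value 0 or 1.

(c) Every edge not touching $B$ has value $1/L$.

(d) Every vertex $v\notin B$ has value 1, or has value $\lambda_v/L$ for an integer $\lambda_v$ with $9-d_B(v)\le\lambda_v\le9$.

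(e) At most $1000|B|/L$ vertices have value 1.

Note that $\lambda_v\ge6$ in (d).

LEMMA 6. *If $\xi$ is $X$-regular, then $\phi(\xi)$ lies in $P$ and has objective value at most $200n/L$.*

PROOF. Since $|B|\le\epsilon n$, we have $y(E)\ge(20-41\epsilon)n/L$ and $x(V)\le(9+1000\epsilon)n/L$. Therefore $y(E)-2x(V)\ge n/L\ge1$ and $20x(V)\le200n/L$. ■

The next lemma writes a regular point as an average of regular points, in each of which several prescribed coordinates can be moved a full unit in prescribed directions. Let $\mathbf 1_c$ denote the unit vector of element $c$.

LEMMA 7. *Let $\xi$ be $X$-regular. Let $J_1,\dots,J_L$ be disjoint nonempty sets of fractional elements, all of the same size, such that no two elements of their union share an end. Give each of these elements $c$ a sign $\sigma_c\in\{-1,1\}$. Let $X'$ consist of $X$ and the ends of these elements, and suppose that $X'$ is small.*

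*Then there are vectors $\xi^1,\dots,\xi^L$ with average $\xi$ such that, for every $l$ and every $J\subseteq J_l$, including $J=\emptyset$, the vector*
$$
\xi^l+\sum_{c\in J}\sigma_c\mathbf 1_c \tag{3}
$$
*is $X'$-regular and agrees with $\xi$ wherever $\xi$ is integer.*

PROOF. Put $B=\operatorname{cl}(X)$, $B'=\operatorname{cl}(X')$ and $W=B'-B$. Call the elements of $J_1\cup\dots\cup J_L$ *selected*. They are fractional, so they do not touch $B$ and their ends lie in $W$. Consequently
$$
1\le|J_l|\le|W|/L. \tag{4}
$$
Let $E_W$ be the set of edges that touch $W$ but not $B$. Each has value $1/L$ in $\xi$.

*Step 1: Pieces.* A *piece* consists of a set of vertices, its *support*, and a set of *active* elements whose ends lie in the support. We create pieces of three kinds.

(i) Each selected element $c$ has a *switch*, whose support is the set of ends of $c$. The element $c$ is active if and only if $\sigma_c=-1$. If $c$ is an edge, its two ends are active in either case.

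(ii) By (1) and Lemma 5, every nonempty subgraph of $H$ on vertices of $W$ has a vertex of degree at most 4. Hence $W$ can be ordered so that each vertex has at most four later neighbors. Consider the edges of $E_W$ that are not active in a switch. Assign each to its later end if both ends are in $W$, and to its only end in $W$ otherwise. For each vertex that receives edges, create a *star*. Its support consists of the ends of those edges, and the edges and their ends are active.

(iii) A vertex $v\in W$ now lies in at most six supports: one switch, its own star and four other stars. If $v$ is fractional, add pieces with support and active set $\{v\}$ until $v$ is active in exactly $\lambda_v$ pieces. This is possible because $\lambda_v\ge6$.

Each edge of $E_W$ is now active in exactly one piece, and its ends are active in that piece. No support meets $B$. A vertex $v\notin B'$ lies in exactly $d_W(v)\le3$ supports, all of them stars. A vertex of $W$ lies in at most ten supports.

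Every support meets $W$, so there are at most $10|W|$ pieces. Every support has at most 42 vertices, so it meets the supports of at most $42\cdot9=378$ other pieces.

*Step 2: Colors.* We color the pieces with $1,\dots,L$ so that pieces of the same color have disjoint supports. First give color $l$ to the switches of $J_l$. Then take the other pieces one at a time. For each of them at least $L-378\ge L/2$ colors are permissible. Choose a permissible color that has been used least often so far. It has been used at most $20|W|/L$ times.

By (4), each color is finally used at most $21|W|/L$ times. The supports of one color therefore contain at most
$$
42\cdot21\,|W|/L\le1000|W|/L \tag{5}
$$
vertices in total.

*Step 3: The vectors.* Define $\xi^l$ as follows.

- Elements that are integer in $\xi$, and edges not touching $B'$, keep their values.
- A fractional element touching $B'$ gets value 1 if it is active in a piece of color $l$, and value 0 otherwise.
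- For a fractional vertex $v\notin B'$, write $\lambda=\lambda_v$ and $d=d_W(v)$. Give $v$ value 1 for the $d$ colors of the stars containing it. Give it value $(\lambda-d+1)/L$ for any $d(\lambda-d)$ of the other colors, and value $(\lambda-d)/L$ for the rest. There are enough colors, since $d\le 3$ and $d(\lambda-d)\le18$.

An edge of $E_W$ has value 1 for exactly one color, and a fractional vertex $v\in W$ has value 1 for exactly $\lambda_v$ colors. The $L$ values of a fractional vertex outside $B'$ sum to
$$
d+\frac{(L-d)(\lambda-d)+d(\lambda-d)}{L}=\lambda .
$$
Thus the average of the vectors $\xi^l$ is $\xi$.

*Step 4: Regularity of $\xi^l$.* Conditions (b) and (c) for $B'$ are immediate. For (d), each new numerator is at least $\lambda_v-d_W(v)\ge9-d_{B'}(v)$. It is at most $\lambda_v$, because the numerator $\lambda-d+1$ is used only when $d\ge1$. Every vertex that newly has value 1 lies in a support of color $l$, so (e) follows from (5).

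For (a), an edge of value $1/L$ has both ends outside $B'$, and their values are at least $6/L$. An edge that had value 1 in $\xi$ still has both ends equal to 1. Any other edge of value 1 is active in a piece of color $l$. Its ends are active in that piece and are nonzero in $\xi$, so they have value 1 in $\xi^l$.

*Step 5: Regularity of (3).* Let $c\in J_l$. Its switch is the only piece of color $l$ whose support contains an end of $c$. Hence $\xi^l_c=1$ if $\sigma_c=-1$, and $\xi^l_c=0$ if $\sigma_c=1$. Adding $\sigma_c$ therefore exchanges the values 0 and 1.

If $c$ is an edge, both of its ends have value 1 in $\xi^l$. If $c$ is a vertex, all edges at $c$ have value 0 in $\xi^l$. Indeed, those in $E_W$ are not active in color $l$, and those touching $B$ are integer in $\xi$ and bounded by $\xi_c<1$. In both cases, changing $c$ preserves (a).

Selected elements share no ends, so these changes can be made simultaneously. They do not affect (b), (c) or (d). Any vertex raised to 1 has already been counted in (5), so (e) also holds. ■

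### 5.2. Rounds of Cuts

We need the usual rounding argument based on basic solutions, as in [15].

LEMMA 8. *Let $\xi$ lie in the unit cube, and let $\pi_1,\dots,\pi_q$ be real vectors. Suppose that $\theta_j\ge0$ and $|\pi_{jc}|\le\theta_j$ for every $j$ and every fractional coordinate $c$ of $\xi$. Then $\xi$ is a convex combination of 0-1 vectors $\zeta$ satisfying $\pi_j\zeta\le\pi_j\xi+q\theta_j$ for all $j$.*

PROOF. Consider the polytope of points in the cube that agree with $\xi$ on its integer coordinates and on the $q$ functions $\pi_j$. It contains $\xi$, and each of its extreme points has at most $q$ fractional coordinates. An extreme point is a convex combination of the 0-1 vectors obtained by rounding those coordinates. Each such rounding changes $\pi_j$ by at most $q\theta_j$. ■

LEMMA 9. *Let $F$ be a face of the cube, let $U\ge200n/L$, and put $K=P\cap F\cap\{u\beta\le U\}$. Suppose that $\xi$ is $X$-regular, that $\phi(\xi)\in F$, and that*
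$$
|X|+2q^2Lk\le\epsilon n/3 .
$$
*Then $\phi(\xi)\in\mathcal A_q^k(K)$.*

PROOF. We use induction on $k$. The case $k=0$ is Lemma 6. Let $k\ge1$ and put $K'=\mathcal A_q^{k-1}(K)$. By induction, $\phi(\xi)\in K'$.

Take any $q$ inequalities valid for $K'$. Substituting the affine map $\phi$ turns them into inequalities
$$
\pi_j\zeta\le b_j,\qquad j=1,\dots,q, \tag{6}
$$
on vectors $\zeta$ indexed by the elements. By (∗), $\phi$ maps 0-1 vectors to 0-1 vectors. It therefore suffices to express $\xi$ as a convex combination of 0-1 vectors satisfying (6).

For $j=1,\dots,q$ in turn, select $qL$ elements one at a time. At each step, take an element $c$ maximizing $|\pi_{jc}|$ among the fractional elements that share no end with any element selected earlier, for this or a previous $j$. A candidate always exists: $\operatorname{cl}(X)$ and the ends of the selected elements comprise at most $2|X|+2q^2L\le\epsilon n$ vertices, so some edge touches none of them.

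For an element $c$ selected for $j$, choose $\sigma_c$ with $\sigma_c\pi_{jc}=|\pi_{jc}|$. Let $\theta_j$ be the least $|\pi_{jc}|$ among the elements selected for $j$. Distribute the selected elements among $J_1,\dots,J_L$ so that each $J_l$ receives exactly $q$ of those selected for each $j$.

Apply Lemma 7. Its set $X'$ satisfies $|X'|+2q^2L(k-1)\le\epsilon n/3$. Every vector (3) agrees with $\xi$ on the integer coordinates of $\xi$, so by (∗) its image lies in $F$. By induction that image lies in $K'$. Thus every vector (3) satisfies (6). Taking $J$ to be the $q$ elements of $J_l$ that were selected for $j$ gives
$$
\pi_j\xi^l+q\theta_j\le b_j\qquad\text{for all }j\text{ and }l. \tag{7}
$$

An element $c$ that is fractional in $\xi^l$ is fractional in $\xi$ and does not touch $X'$. It was therefore a candidate at every step of the selection, and so $|\pi_{jc}|\le\theta_j$ for all $j$. By Lemma 8 and (7), each $\xi^l$ is a convex combination of 0-1 vectors satisfying (6). The same is then true of their average $\xi$. ■

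### 5.3. Cuts with Branching

We can now prove the main result. The leaves are counted by an adversary argument of the kind used for tree-like resolution [16].

THEOREM 2. *Consider Model 1DC on $G_n$, for which $z^*>10^{-6}n$. Let $h$ be an integer with $1\le h\le10^{-10}n$, and let $q\ge1$ and $k\ge0$ be integers with $q^2k\le h$. If $U\ge3\cdot10^9h$, then every $(q,k)$-certificate for $z^*>U$ has at least $L^h$ leaves, where*
$$
L=\Bigl\lfloor\frac{\epsilon n}{12h}\Bigr\rfloor\ge\max\Bigl\{800,\ \frac{\epsilon n}{13h}\Bigr\}.
$$

PROOF. The bounds on $L$ follow from $\epsilon n/(12h)\ge833$, and they give $200n/L\le U$.

Fix a certificate and a 0-1 string of length $Lh$ with exactly $h$ ones. We walk down from the root while assigning values to elements, subject to two rules:

- When an edge is assigned 1, so are its ends.
- When a vertex is assigned 0, so are its edges.

By (∗), the branching variable at the current tree node is constant under $\phi$ or is determined by one element $c$. If it is constant, or if $c$ already has a value, move to the corresponding child. Otherwise assign to $c$ the next symbol of the string, apply the rules, and move to the corresponding child.

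The rules never produce a conflict. An unassigned edge has no end assigned 0, an unassigned vertex has no edge assigned 1, and assignments made by the rules trigger no further ones. The walk stops when it reaches a leaf or has used the whole string.

We claim that no tree node on the walk is a leaf. Consider such a node, with face $F$. Choose a set $X$ of exactly $2Lh$ vertices containing the ends of all elements that have so far received symbols of the string. Then $X$ is small, and every assigned element touches $X$. Define $\xi$ to be

- 1 on the elements assigned 1,
- 0 on all other elements touching $\operatorname{cl}(X)$,
- $1/L$ on the remaining edges and $9/L$ on the remaining vertices.

At most $2h\le|\operatorname{cl}(X)|/L$ vertices have value 1, so $\xi$ is $X$-regular. It agrees with the assignment, so $\phi(\xi)\in F$. Moreover,
$$
|X|+2q^2Lk\le4Lh\le\epsilon n/3 .
$$
Lemma 9 shows that $\mathcal A_q^k(P\cap F\cap\{u\beta\le U\})$ is nonempty, which proves the claim.

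Every walk therefore uses its whole string. The walks for two different strings separate at the first symbol where the strings differ, so they end at the roots of disjoint subtrees. Hence the tree has at least $\binom{Lh}{h}\ge L^h$ leaves. ■

Arcs from $t$ to $s$ may be added to $G_n$ without affecting any of these proofs, with their variables set to 0 by $\phi$. We thus obtain such instances for every sufficiently large number $m$ of arcs, with $n=\Theta(m)$.

COROLLARY 1. *There is an absolute constant $c_0>0$ with the following property. For all $m,q,k\ge1$, the worst-case gap of $\mathcal A_q^k(P)$ over instances of Model 1DC with $m$ arcs lies between*
$$
\frac{c_0\,m}{q^2k}\qquad\text{and}\qquad1+\frac mk .
$$
*The same holds for Model 1D. In particular, for $k\le m$, the worst-case gap after $k$ rounds of Chvátal cuts, or of split cuts, is $\Theta(m/k)$.*

PROOF. The upper bound is Theorem 1(a). If $m$ is large and $q^2k\le10^{-10}n$, apply Theorem 2 with $h=q^2k$. A tree consisting of a single leaf is not a certificate, so $\mathcal A_q^k(P)$ contains a point of value at most $3\cdot10^9q^2k$. Lemma 4 then gives the lower bound. In the remaining cases $m/(q^2k)$ is bounded by a constant, and the lower bound is trivial for small $c_0$.

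Finally, the $k$th split closure contains $\mathcal A_2^k(P)$ and is contained in the $k$th Chvátal closure. ■

COROLLARY 2. *There is an absolute constant $c_1>0$ such that the following hold whenever $3\le g\le c_1m$.*

(a) *On every instance of Model 1D with $m$ arcs and $z^*>0$, a lower bound exceeding $z^*/g$ can be obtained from $O(m/g)$ rounds of Chvátal cuts without branching. It can also be obtained from a tree with $g^{O(m/g)}$ leaves without cuts.*

(b) *On some instance of Model 1DC with $m$ arcs and $z^*>0$, every $(q,k)$-certificate with $U=z^*/g$ and $q^2k\le c_1m/g$ has $g^{\Omega(m/g)}$ leaves.*

PROOF. For (a), use Theorem 1 with $k=\lceil2m/g\rceil$. For (b), use Theorem 2 with $h=\lfloor\epsilon n/(3\cdot10^9g)\rfloor$. If $c_1$ is small enough, then $h\ge c_1m/g\ge1$. Also $U\ge3\cdot10^9h$ and $L\ge g$. ■

In particular, the Chvátal rank and the split rank of Model 1DC can be $\Omega(m)$. That many rounds can be needed merely to reach a constant gap.

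## 6. EXTENSIONS AND VARIANTS

The proofs of Lemma 9 and of the leaf count use only two facts about the model: property (∗) and Lemma 6. This makes Theorem 2 easy to transfer.

### 6.1. The Cutset-Based Reformulation

Wood's Model 1C [1, Section 6.3] has two additional binary variables for each cutset $C=(N_s^C,N_t^C)$, subject to
$$
\delta_s^C\le\sum_{i\in N_s^C}\alpha_i,\qquad \delta_t^C\ge1-\sum_{j\in N_t^C}(1-\alpha_j). \tag{8}
$$
Elsewhere these variables occur only through the differences $\delta_t^C-\delta_s^C$. When all those differences vanish, the other constraints reduce to those of Model 1D.

COROLLARY 3. *Theorem 2 holds for Model 1C with all cutsets included, even when cuts and branching may involve the additional variables.*

PROOF. Extend $\phi$ by constants. Put $\delta_s^C=\delta_t^C=1$ if at least half of the nodes $i_e$ lie in $N_s^C$, and put $\delta_s^C=\delta_t^C=0$ otherwise. Property (∗) is preserved.

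At a regular point, a side of $C$ holding at least half of the nodes $i_e$ contains at least $10n-41\epsilon n\ge L$ nodes with $\alpha$-value $1-1/L$. In the first case the first sum in (8) is therefore at least 1, and in the second case the second sum is at least 1. Either way (8) holds, so Lemma 6 remains true. ■

### 6.2. Networks without Parallel Arcs

Replace each arc from $j_v$ to $t$ by a path of two arcs with the same capacity. Let $\phi$ give the new node the $\alpha$-value 1, give the first arc the values of the old arc, and give the second arc $\beta_a=\gamma_a=0$. Property (∗) and Lemmas 4 and 6 are unchanged, and $m\le106n$.

The lower bounds therefore hold for acyclic networks without parallel arcs, with two distinct capacities, in which all nodes other than $s$ and $t$ have bounded degree.

### 6.3. Multiple Resources

Wood [1, Section 5.5] also allows several resource constraints. With two of them, Theorem 1 has no analog, because the lower bound can remain exactly zero.

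COROLLARY 4. *There are an absolute constant $c_2>0$ and instances with two resources, 0-1 resource requirements and arbitrarily many arcs for which the following holds. The optimal value is positive, yet every $(q,k)$-certificate for $z^*>0$ with $q^2k\le c_2m$ has $2^{\Omega(m)}$ leaves.*

PROOF. In $G_n$, let a heavy arc require one unit of the first resource only, and let a light arc require one unit of the second only. Put $R_1=|E|-1$ and $R_2=\lfloor\epsilon n\rfloor$. By the proof of Lemma 4, every cutset has more than $R_1$ heavy forward arcs or more than $R_2$ light ones. Thus $z^*\ge1$.

Modify $\phi$ on the light arcs leaving $j_v$ by putting $\gamma_a=x_v$ and $\beta_a=0$. Take $h=\lfloor R_2/(3\cdot10^9)\rfloor=\Theta(m)$, with $L$ as in Theorem 2. A regular point now has objective value 0 and uses at most $200n/L\le R_2$ units of the second resource. The proofs of Lemma 9 and Theorem 2 therefore apply with $U=0$, and they give at least $800^h$ leaves. ■

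## 7. CONCLUSIONS

For Wood's single-resource model, the worst-case gap after $k\le m$ rounds of cuts has order $m/k$. Ordinary Chvátal cuts attain this rate. Cuts derived from any fixed number of aggregated rows improve it by at most a constant factor, even when every arc requires one unit of resource and the cutset-based reformulation is used in full. When the rank of the cuts is well below $m/g$, branching on variables needs $g^{\Theta(m/g)}$ leaves in the worst case to reach a factor $g$.

Three questions remain. First, the results do not bound the size of proofs that use few cuts of very high rank or that branch on general disjunctions. Second, we do not know whether the factor $q^2$ in Corollary 1 can be reduced to $q$. Third, the construction depends on a random graph, so it says nothing about the nearly planar river and road networks that motivated the model.
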